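# On the Number of Averaging Workers Needed to Force a Convex Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Sánchez-López and Cerquides deduces the convergence of a stochastic process from its resemblance to the gradient of a convex function. Such a function also guarantees convergence when any number of workers run the process and average their iterates. We determine how many workers it takes for this hypothesis to become necessary. We consider 1-Lipschitz mean fields on $\mathbb R^k$, $k\ge2$, that satisfy Bottou's condition near the origin and at infinity, with noise of bounded variance and deterministic row-stochastic weights. If all networks of up to $(250/\rho)^{k-1}$ workers are stable under a bias $\rho\le1$, then a convex Lyapunov function exists. Our main construction shows that the exponent is optimal in every dimension. For small $\rho$, it gives a smooth field for which all networks of up to $c_k\rho^{-(k-1)}$ workers are stable, although no field within distance $\rho$ of it resembles a convex gradient. A second construction shows that the logarithm of the threshold has order $k\log(1/\rho)$, uniformly in $k$ and in small $\rho$.

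**Keywords:** stochastic process; convex Lyapunov function; resemblance; model averaging; lower bound

## 1. Introduction

Stochastic optimization methods are often run on several machines at once. Each worker updates its own estimate, and from time to time the estimates are replaced by weighted averages. A convergence proof for one worker need not survive this operation, because the average of two good points can be a bad point. The proof does survive if its Lyapunov function is convex.

Convexity is also the central hypothesis of [1]. Looking for a common explanation of the theorems of Bottou [2] and Sunehag et al. [3], Sánchez-López and Cerquides prove that a process converges if it is locally bounded by a convex function $\phi$, with bounded Hessian and a unique minimum, and *resembles* $\nabla\phi$. They ask for conditions that guarantee such a function without exhibiting it, and for converse results. Stability under averaging is a natural candidate. This raises a quantitative question: how many workers must an algorithm tolerate before a convex $\phi$ has to exist?

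Earlier work gives qualitative information. Asymptotically stable linear differential inclusions have convex Lyapunov functions [4]. Nonlinear systems need not have them: Jongeneel and Schwan [5] show that a single point of radially outward motion is an obstruction. Ahmadi and Jungers [6] prove that a convex common Lyapunov function gives stability under convex combinations of nonlinear maps, and that a nonconvex one does not. For diffusion equations, Weinberger showed that convex invariant sets survive equal diffusion [7], and that equal diffusion can cause blowup [8]. We know of no published bound on the number of copies needed to detect the absence of convexity.

We find the order of this number. For normalized Lipschitz fields on $\mathbb R^k$ that satisfy Bottou's condition outside a fixed shell, and for stability under a small bias $\rho$, it is $\rho^{-(k-1)}$. This is the square of the order of the number of vertices needed to approximate a convex body within $\rho$ [9]. The main contribution is the lower bound, which must hold against every time-varying averaging rule. We perturb a weakly damped rotation by small outward pushes placed on a net of the sphere. A large group of workers can use these pushes continuously. The convex hull of a smaller group has mostly thin caps, and the net is arranged so that thin caps rarely meet it.

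Section 2 gives the definitions and the main result. Section 3 develops the geometric tools. Section 4 proves the bounds and relates the example to the theorem of Sunehag et al.

## 2. Main Result. Averaging Processes and the Worker Threshold

Throughout, $k\ge2$, and $B_r$ is the closed Euclidean ball of radius $r$ centered at $0$. The support function of a compact set $S$ is $h_S(p)=\max_{x\in S}p\cdot x$. Learning rates are deterministic and satisfy $\gamma_t>0$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

### 2.1. Averaging Processes and Objective of the Work

**Definition 1.** *A field $F:\mathbb R^k\to\mathbb R^k$ is **admissible** if it is 1-Lipschitz, $F(0)=0$, and for some $\mu>0$,*
$$x\cdot F(x)>0\quad(0<|x|\le\tfrac12),\qquad x\cdot F(x)\ge\mu|x|^2\quad(|x|\ge2).$$

Thus Bottou's condition is assumed only outside a shell.

**Definition 2.** *An **averaging process** for $F$, with $N$ workers and bias $\rho\ge0$, is a process*
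$$Z^i_{t+1}=\sum_{j=1}^N W_t^{ij}\,\big(Z_t^j-\gamma_tX_t^j\big),\qquad 1\le i\le N,\tag{1}$$
*adapted to a filtration $(\mathcal F_t)$. The matrices $W_t$ are deterministic and row-stochastic. The directors $X_t^j$ are $\mathcal F_{t+1}$-measurable and satisfy, for some $\sigma<\infty$,*
$$|\mathbb E_tX_t^j-F(Z_t^j)|\le\rho,\qquad \mathbb E_t|X_t^j-\mathbb E_tX_t^j|^2\le\sigma^2,$$
*where $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The process is **unbiased** if $\rho=0$, and **noise-free** if it is deterministic.*

In the language of [1], the expected direction set of each worker at $x$ lies within $\rho$ of $F(x)$.

**Example 1.** If $W_t$ is the identity except at synchronization times, then (1) describes local stochastic steps with model averaging. Sparse matrices give distributed stochastic approximation in the sense of [10]. We assume neither connectivity nor symmetry.

**Definition 3.** *An admissible field $F$ is **certifiable** if there is a twice differentiable convex function $\phi$, with bounded Hessian and unique minimum at $0$, such that*
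$$\inf_{|x|\ge\delta}\nabla\phi(x)\cdot F(x)>0\quad\text{for every }\delta>0,$$
*and $|F|^2\le A+B\phi$ for some constants $A,B$.*

These are the hypotheses of Theorem 1 of [1], expressed through the mean field. They give more than that theorem states.

**Proposition 1.** *If $F$ is certifiable, then in every unbiased averaging process all workers converge to $0$ almost surely.*

The proof is in Section 2.3. Our objective is the converse. A persistent bias prevents exact convergence, so we only ask that the workers approach the inner ball.

**Definition 4.** *An admissible field is **$(N,\rho)$-stable** if every averaging process with at most $N$ workers and bias $\rho$ satisfies $\limsup_t\max_i|Z_t^i|\le\frac12$ almost surely. The **worker threshold** $N^*(k,\rho)$ is the least $N$ such that every $(N,\rho)$-stable admissible field on $\mathbb R^k$ is certifiable.*

### 2.2. Main Result

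**Theorem 1.** *For every $k\ge2$ there are $c_k,\rho_k>0$ such that, for $0<\rho\le\rho_k$,*
$$c_k\,\rho^{-(k-1)}\le N^*(k,\rho)\le(250/\rho)^{k-1}.$$
*The upper bound holds for all $0<\rho\le1$. The lower bound is witnessed by an admissible $C^\infty$ field $F$ with the following properties.*

- *(a) For $N\le c_k\rho^{-(k-1)}$, the field is $(N,\rho)$-stable, and every unbiased averaging process with $N$ workers converges to $0$ almost surely.*
- *(b) For every differentiable convex $\phi$ there is a unit vector $x$ such that $\nabla\phi(x)\cdot v\le0$ whenever $|v-F(x)|\le\rho$.*
- *(c) Some unbiased noise-free process with at most $(250/\rho)^{k-1}$ workers fails to converge to $0$.*

The constants $c_k$ and $\rho_k$ may be very small in high dimension. The next result gives up the exact exponent in exchange for absolute constants.

**Theorem 2.** *There are absolute constants $c,\rho_0>0$ such that $N^*(k,\rho)\ge\rho^{-ck}$ for all $k\ge2$ and $0<\rho\le\rho_0$.*

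In particular, exponentially many workers are needed even at a fixed small bias.

### 2.3. Reduction to Noise-Free Processes

A process for $F/L$ with bias $\rho$ and rate $\gamma_t$ is a process for $F$ with bias $L\rho$ and rate $\gamma_t/L$. The following lemmas, stated for admissible fields, therefore also apply to their positive multiples. The first is proved in Appendix A.

**Lemma 1.** *Let $Z$ be an averaging process with bias $\rho$. Almost surely, for every $\lambda>0$, some tail of $Z$ stays within $\lambda$, worker by worker, of a noise-free process with bias $\rho+\lambda$.*

**Lemma 2.** *Every noise-free process $Y$ with bias $\rho$ is bounded. Suppose its workers eventually lie in a set $U$. Let $g$ be convex and $C^1$, and suppose that, for some $a\in\mathbb R$ and $c>0$,*
$$\nabla g(x)\cdot v\ge c\quad\text{whenever }x\in U,\ g(x)\ge a,\ |v-F(x)|\le\rho.$$
*Then $\limsup_t\max_i g(Y^i_t)\le a$.*

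**Proof.** Averaging does not increase the maximum of a convex function. For $|x|\ge\max(2,2\rho/\mu)$ and small $\gamma$,
$$|x-\gamma v|^2\le|x|^2-\gamma\mu|x|^2+\gamma^2(|x|+\rho)^2\le|x|^2.$$
This gives boundedness. By uniform continuity of $\nabla g$ on bounded sets, $m_t=\max_ig(Y_t^i)$ eventually satisfies
$$m_{t+1}\le\max\{a+O(\gamma_t),\ m_t-c\gamma_t/2\}.$$
Now use $\gamma_t\to0$ and $\sum\gamma_t=\infty$. □

**Proof of Proposition 1.** Fix $a>\phi(0)$. Consider a noise-free process whose bias is small enough in terms of $F$, $\phi$ and $a$. By Lemma 2 with $g=|x|^2$, its workers eventually lie in $B_3$. A second application, with $g=\phi$, gives $\limsup_t\max_i\phi(Y_t^i)\le a$. Apply Lemma 1 and let $a\downarrow\phi(0)$. □

## 3. Outward Sets and Thin Caps

### 3.1. Outward Sets

**Definition 5.** *Let $\kappa\ge0$. A nonempty compact set $S$ is **$\kappa$-outward** for $F$ if, for every unit vector $p$, some maximizer $x$ of $p\cdot x$ over $S$ satisfies $p\cdot F(x)\le-\kappa$.*

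Recall that workers move along $-F$. The following qualitative fact is only a tool for the upper bound. It is proved in Appendix B.

**Lemma 3.** *An admissible field that is not certifiable has a $0$-outward set contained in $B_2$ but not in $B_{1/2}$.*

We now count the workers needed to maintain an outward set.

**Lemma 4.** *Let $S\subset B_2$ be $\kappa$-outward for an admissible field, and let $x^*\in S$. Let $\rho\ge0$ satisfy $\eta:=\kappa+\rho\in(0,1]$. Some noise-free process with bias $\rho$ and at most $(250/\eta)^{k-1}$ workers visits $x^*$ infinitely often.*

**Proof.** Put $\tau=\eta/8$ and
$$E=\{x-\tau(F(x)+u):x\in S,\ |u|\le\rho\}\subset B_3.$$
By Definition 5, $h_E\ge h_S+\tau\eta$ on unit vectors.

We thin out $E$ by the method of Bronshtein and Ivanov [9]. Take a maximal $\eta/2$-separated subset of $\partial B_4$. By comparison of volumes, it has at most $2k(1+16/\eta)^{k-1}$ points. Project each of them to its nearest point in $\operatorname{conv}E$.

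Let $x$ maximize a unit functional $p$ on $E$, and choose $s\ge1$ with $w=x+sp\in\partial B_4$. Let $w'$ be a net point within $\eta/2$ of $w$, and let $x'$ be its projection. Since $(w'-x')\cdot(x-x')\le0$,
$$s\,p\cdot(x-x')\le(w-w')\cdot(x-x')-|x-x'|^2\le\eta^2/16=\tau\eta/2.$$
Each projection is a convex combination of $k+1$ points of $E$. We therefore obtain a finite set of points $x_j-\tau(F(x_j)+u_j)$ whose support function is at least $h_S+\tau\eta/2$. Add the pair $(x^*,0)$ to the pairs $(x_j,u_j)$. Their total number is at most
$$1+2k(k+1)(17/\eta)^{k-1}\le(250/\eta)^{k-1}.$$

Start worker $j$ at $x_j$, and run it with director $F+u_j$ for steps of total size $\tau$. It stays in $B_3$ and has speed at most $4$. It thus ends within $4\tau^2=\tau\eta/2$ of $x_j-\tau(F(x_j)+u_j)$. Hence the convex hull of the endpoints contains $S$, and averaging at the last step can return each worker to its starting point. Repeat this round forever, using $n^2$ steps of size $\tau/n^2$ in round $n$. □

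### 3.2. Caps of a Polytope with Few Vertices

From here through Section 4.3, $C$ denotes constants that depend only on $k$. Let $\omega$ be the uniform probability measure on the unit sphere. For a polytope $P$ and $0<\delta\le1$, write
$$\operatorname{Cap}(p)=\{x\in P:p\cdot x\ge h_P(p)-\delta\}.$$

**Lemma 5.** *Let $P\subset B_3$ have at most $N$ vertices.*

*(i) We have $\int\operatorname{diam}\operatorname{Cap}(p)\,d\omega(p)\le C\sqrt\delta$.*

*(ii) Consider the directions $p$ for which $\operatorname{Cap}(p)$ has diameter at most $R$ and its projection onto $p^\perp$ contains a $(k-1)$-ball of radius $r$. They have measure at most $CN(R\delta/r^2)^{k-1}$.*

**Proof.** (i) Let $1\le|p|\le2$, let $x,x'\in\operatorname{Cap}(p/|p|)$, and let $e$ be a coordinate vector. For $t>0$,
$$t\,e\cdot(x-x')\le h_P(p+te)+h_P(p-te)-2h_P(p)+4\delta.$$
Maximize over $x,x'$, and integrate against a fixed smooth radial probability density supported in $1<|p|<2$. Moving the second difference onto the density bounds the right side by $Ct^2+4\delta$ for $t\le1$. Take $t=\sqrt\delta$ and sum over $e$.

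(ii) Let $E$ be the part of $\partial P$ within distance $R$ of a vertex. Surface area is monotone under inclusion of convex sets, so $E$ has area at most $CNR^{k-1}$. Almost every $x\in E$ lies in a unique $(k-1)$-dimensional face. Denote its unit normals by $\pm\nu(x)$.

Fix a direction $p$ as in the statement. Over the ball of radius $r$, the upper boundary of $P$ is the graph of a concave function with values in $[h_P(p)-\delta,h_P(p)]$. Over the concentric ball of radius $r/2$, its slope is at most $2\delta/r$. This part of the graph lies in the cap. Since the cap contains a vertex, it also lies in $E$. Therefore
$$\operatorname{area}\{x\in E:\min_\pm|p\pm\nu(x)|\le2\delta/r\}\ge r^{k-1}/C.$$
By Fubini's theorem, the integral of the left side over all $p$ is at most $CNR^{k-1}(\delta/r)^{k-1}$. □

### 3.3. A Net That Thin Sets Rarely Meet

Fix an integer $T\ge k$. For a $T$-periodic sequence $(o_j)_{j\in\mathbb Z}$ in $\mathbb R^{k-2}$, set
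$$\Gamma=\{(j,\,m+o_j):j\in\mathbb Z,\ m\in\mathbb Z^{k-2}\}\subset\mathbb R\times\mathbb R^{k-2}.$$
We choose the offsets $o_j$ so that:

> (G) Any $k-1$ points of $\Gamma$ whose first coordinates are distinct modulo $T$ have affinely independent components in $\mathbb R^{k-2}$.

Almost every choice works, since (G) excludes the zero sets of countably many nonzero polynomials. For $k=2$ we simply have $\Gamma=\mathbb Z$. In all cases $\Gamma$ is 1-separated, and every point of $\mathbb R^{k-1}$ is within $k/2$ of it.

**Lemma 6.** *There is $a_0>0$, depending only on $\Gamma$ and $T$, with the following property. Let $1\le D\le T$. Suppose $Q\subset\mathbb R^{k-1}$ has diameter at most $D$ and lies in a slab of width $a_0$. Then*
$$\{s\in[0,T]:(Q+se_1)\cap\Gamma\ne\emptyset\}$$
*has outer measure at most $3kD$.*

**Proof.** After translating $Q$ by a period of $\Gamma$, all points that can be met belong to a fixed finite set $\Gamma_0$. Let $(\nu_1,\nu')$ be a unit normal of the slab.

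If $|\nu_1|\ge\sqrt{a_0}$, each point of $\Gamma_0$ lies in the moving slab for time at most $\sqrt{a_0}$. For small $a_0$, the total is at most $1$. This case always applies when $k=2$.

Otherwise $|\nu'|\ge\frac12$, and the projection of $Q$ onto $\mathbb R^{k-2}$ lies in a slab of width $2(a_0+T\sqrt{a_0})$. For small $a_0$, this is less than the width of every nondegenerate $(k-2)$-simplex with vertices in the projection of $\Gamma_0$. By (G), the first coordinates of the points met belong to at most $k-2$ residue classes. They lie in an interval of length $2T$, so they take at most $3(k-2)$ values. Each value is met only during a time interval of length $D$. □

## 4. Proof of Main Result. Consequences for the Convergence Theorems

### 4.1. The Upper Bound

Let $F$ be admissible and not certifiable. Apply Lemma 4 to the set given by Lemma 3, with $\kappa=0$ and $|x^*|>\frac12$. The resulting process has at most $(250/\rho)^{k-1}$ workers and violates Definition 4. This proves the upper bound of Theorem 1.

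### 4.2. Construction of the Field

Write $x=(z,y)\in\mathbb R^2\times\mathbb R^{k-2}$, and likewise $p=(p_z,p_y)$. Let $Jx=(-z_2,z_1,0)$, and let $R_s=e^{sJ}$ be the rotation of the $z$-plane. The band $\Sigma=\{|x|=1,\ |y|\le\frac12\}$ is parametrized by
$$\Psi(\theta,y)=\big(\sqrt{1-|y|^2}\,(\cos\theta,\sin\theta),\ y\big).$$
In these coordinates, $R_s$ is translation by $se_1$. If the angles of $u$ and $u'$ differ by at most $\pi$, then
$$\tfrac12|u-u'|\le|\Psi(u)-\Psi(u')|\le2|u-u'|.\tag{2}$$

There are three parameters, which will be fixed in this order: a large period $T$, a small radius $a\le\frac18$, and a small scale $\epsilon$ with $2\pi/\epsilon\in T\mathbb Z$. The first two depend only on $k$. Put
$$\Lambda=\Psi\big(\epsilon\Gamma\cap\{|y|\le\tfrac12\}\big).$$
This finite set is $\epsilon/2$-separated, and every point of $\Sigma$ is within $2k\epsilon$ of it.

Choose smooth functions $b,\chi:\mathbb R^k\to[0,1]$ as follows.

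- The function $b$ equals $1$ on $\Lambda$, vanishes at distance at least $a\epsilon$ from $\Lambda$, and satisfies $|\nabla b|\le C/(a\epsilon)$.
- The function $\chi$ is independent of the parameters and invariant under $R_s$. It equals $1$ on $\Sigma$ and is supported in $\{|z|>\frac12,\ |x|<2\}$.

With $A=20k$, define
$$F_\epsilon(x)=-Jx+\epsilon x-\epsilon A\big(b(x)\,x+\chi(x)\,(0,y)\big).\tag{3}$$
This field has a Lipschitz constant $L$ independent of $\epsilon$. Moreover,
$$x\cdot F_\epsilon(x)=\epsilon|x|^2\quad\text{if }|z|\le\tfrac12\text{ or }|x|\ge2.\tag{4}$$
Thus $F_\epsilon/L$ is admissible. Let $S$ be the union of $\Lambda$ and the rim $\{x\in\Sigma:|y|=\frac12\}$, which is empty for $k=2$.

**Proposition 2.** *For small $\epsilon$, every unit vector $p$ and every maximizer $x$ of $p\cdot x$ over $S$ satisfy $p\cdot F_\epsilon(x)\le-\epsilon$.*

**Proof.** Suppose first that $p\in\Sigma$. Then $x$ is a nearest point of $S$ to $p$, so $|x-p|\le2k\epsilon$. Hence $p\cdot Jx=(p-x)\cdot Jx\ge-2k\epsilon$, and
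$$-p\cdot F_\epsilon(x)\ge\epsilon\big(-2k-1+A(b(x)+|y|^2)-C\epsilon\big).$$
On $S$ we have $b+|y|^2\ge\frac14$, so the right side is at least $\epsilon$.

Suppose now that $|p_y|>\frac12$. The maximizers over $\Sigma$ have $y=p_y/(2|p_y|)$, with $z$ a positive multiple of $p_z$ unless $p_z=0$. They lie on the rim, so they are also the maximizers over $S$. They satisfy $p\cdot Jx=0$, $p\cdot x\ge0$ and $p_y\cdot y\ge\frac14$. Hence $-p\cdot F_\epsilon(x)\ge\epsilon(A/4-1)\ge\epsilon$. □

### 4.3. Convergence with Few Workers

**Proposition 3.** *There are $T$, $a$ and $c>0$, depending only on $k$, such that the following holds for small $\epsilon$. Every noise-free process $Y$ for $F_\epsilon$, with bias $\rho'\le\epsilon/100$ and $N\le c\,\epsilon^{-(k-1)}$ workers, satisfies*
$$\limsup_t\max_i|Y^i_t|\le\rho'/\epsilon.$$

**Proof.** *Step 1: the rotating frame.* By (4) and Lemma 2, the workers eventually lie in $B_3$. Put $s_t=\sum_{u<t}\gamma_u$ and $U_t^i=R_{-s_t}Y_t^i$. Rotations commute with averaging, so
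$$U_{t+1}^i=\sum_jW_t^{ij}(U_t^j+\gamma_tw_t^j).$$
For a worker at $U_t^j=x=(z,y)$, the velocity is
$$w_t^j=\epsilon\big(-x+A\,b(R_{s_t}x)\,x+A\chi(x)(0,y)\big)+r_t^j,\qquad |r_t^j|\le\rho'+O(\gamma_t).\tag{5}$$
We consider only times so large that $|r_t^j|\le\epsilon/50$ and $\gamma_t\le a\epsilon$. Then $|w_t^j|\le5A\epsilon$.

Divide time into consecutive windows $[t_0,t_1)$ of duration $\tau=s_{t_1}-s_{t_0}\in[T\epsilon/2,T\epsilon]$. Let $P_t$ be the convex hull of $0$ and the points $U_t^i$. Fix a window and write
$$P=P_{t_0},\qquad h=h_P,\qquad\delta_0=5AT\epsilon^2.$$
During the window all workers stay in $P+B_{\delta_0}$. We take $\epsilon$ so small that $\delta_0\le\min(a\epsilon,1/200)$.

*Step 2: evolution of the support function.* Let $\Omega$ be the set of unit vectors with $|p_y|\le1/(100A)$. For $p\in\Omega$, put
$$Q(p)=\{x\in P+B_{\delta_0}:p\cdot x\ge h(p)-2\delta_0\}.$$
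Let $I_t(p)=1$ if $R_{s_t}Q(p)$ comes within $a\epsilon$ of $\Lambda$, and let $I_t(p)=0$ otherwise. By (5), a worker in $Q(p)$ has $p\cdot w_t^j\le\epsilon g_t$, where
$$g_t=-h(p)+\tfrac1{20}+2AI_t(p).$$

We claim that, for $t_0\le t\le t_1$,
$$h_{P_t}(p)\le\ell_t:=h(p)+\epsilon\sum_{u=t_0}^{t-1}\gamma_ug_u.\tag{6}$$
Note that $\ell_t\ge(1-\epsilon\tau)h(p)\ge\max\{0,\,h(p)-\delta_0\}$. We argue by induction on $t$. A worker in $Q(p)$ has $p$-coordinate at most $\ell_{t+1}$ after its step, by the bound on its velocity. Any other worker starts below $h(p)-2\delta_0$ and moves by at most $\delta_0$, so it also ends below $\ell_{t+1}$. Averaging preserves this bound, which proves (6).

*Step 3: the pushes are rarely used.* Put $\alpha=1/(120A)$. We show that
$$\frac1{\omega(\Omega)}\int_\Omega\ \sum_{t=t_0}^{t_1-1}\gamma_tI_t(p)\,d\omega(p)\le3\alpha\tau.\tag{7}$$
Consider the caps of $P$ of depth $\delta=3\delta_0$, so that $Q(p)\subset\operatorname{Cap}(p)+B_{\delta_0}$. We separate three kinds of directions.

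*Long caps.* By Lemma 5(i) and Markov's inequality, the directions whose cap has diameter greater than $D\epsilon$ have measure at most $\alpha\,\omega(\Omega)$. Here $D=C_1\sqrt T$, and $C_1\ge1$ depends only on $k$. We now fix $T$ so large that $48kD\le\alpha T$.

*Wide caps.* Among the other directions, consider those for which the projection of the cap onto $p^\perp$ contains a ball of radius $a\epsilon$. By Lemma 5(ii), they have measure at most
$$C(N+1)\,(15ATD/a^2)^{k-1}\,\epsilon^{k-1}.$$
Once $a$ is fixed, this is at most $\alpha\,\omega(\Omega)$ for small enough $c$. This is the only use of the bound on $N$.

*Thin caps.* Let $p$ be any remaining direction. By John's ellipsoid theorem, the least width of a convex set in $p^\perp$ is at most $C$ times its inradius. Hence the cap has width at most $Ca\epsilon$ in some direction $q\perp p$. Its width in the direction $p$ is at most $3a\epsilon$.

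Let $Q'$ be the set of points of $\Sigma$ within $2a\epsilon$ of $Q(p)$. Since $\gamma_t\le a\epsilon$,
$$I_t(p)=1\quad\Longrightarrow\quad R_sQ'\cap\Lambda\ne\emptyset\ \text{ for all }s\in[s_t,s_{t+1}].\tag{8}$$
If $Q'$ is empty, all $I_t(p)$ vanish. Otherwise fix $x_0=\Psi(u_0)\in Q'$, and choose a unit vector $\nu\in\operatorname{span}(p,q)$ orthogonal to $x_0$. The set $Q'$ has diameter at most $2D\epsilon$, and width at most $Ca\epsilon$ in the direction $\nu$.

Let $Q''$ be the preimage of $Q'$ under $\Psi$, with angles within $\pi$ of that of $u_0$. By (2), its diameter is at most $8D\epsilon$. Since $\nu$ is tangent to the sphere at $x_0$, (2) also gives $|\Psi'(u_0)^{\mathsf T}\nu|\ge\frac12$. On $Q''$, Taylor's formula gives
$$\big|\nu\cdot(\Psi(u)-x_0)-(\Psi'(u_0)^{\mathsf T}\nu)\cdot(u-u_0)\big|\le CD^2\epsilon^2.$$
Thus $Q''/\epsilon$ has diameter at most $8D\le T$ and lies in a slab of width $C(a+D^2\epsilon)$. Fix $a$, and then take $\epsilon$ small, so that this width is at most the constant $a_0$ of Lemma 6.

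The set $\epsilon\Gamma$ is $2\pi$-periodic in the angle. Therefore, if $R_sQ'$ meets $\Lambda$, then $Q''/\epsilon+(s/\epsilon)e_1$ meets $\Gamma$. During the window, $s/\epsilon$ ranges over an interval of length at most $T$. Lemma 6 and (8) give
$$\sum_{t=t_0}^{t_1-1}\gamma_tI_t(p)\le24kD\epsilon\le\alpha\tau.$$
For long and wide caps the sum is at most $\tau$. Adding the three contributions proves (7).

*Step 4: contraction.* Let $\bar h_t$ be the mean of $h_{P_t}$ over $\Omega$. From (6) and (7),
$$\bar h_{t_1}\le(1-\epsilon\tau)\bar h_{t_0}+\epsilon\tau/10.$$
Hence $\limsup\bar h_t\le\frac1{10}$ along the endpoints of the windows.

The set $\Omega$ is invariant under $p_y\mapsto-p_y$ and under rotations of $p_z$. For $(z,y)\in P_t$, convexity of the positive part therefore gives
$$\bar h_t\ge\operatorname{mean}_\Omega\,(p_z\cdot z+p_y\cdot y)_+\ge\operatorname{mean}_\Omega\,(p_z\cdot z)_+=\frac{|z|}{\pi}\operatorname{mean}_\Omega|p_z|\ge\frac{|z|}4.$$
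Within a window the hull expands by at most $\delta_0$. So all workers eventually have $|z|<\frac12$ at all times. Now (4) and Lemma 2 finish the proof. □

**Proof of Theorem 1.** The upper bound was proved in Section 4.1. For small $\rho$, choose an allowed $\epsilon\in[200L\rho,400L\rho]$, and put $F=F_\epsilon/L$.

A bias $\rho$ for $F$ is a bias at most $\epsilon/200$ for $F_\epsilon$. Lemma 1 and Proposition 3 give the stability in (a), with $c_k=c(400L)^{-(k-1)}$. For an unbiased process they give $\limsup_t\max_i|Z_t^i|\le\lambda+\lambda/\epsilon$ for every small $\lambda>0$, which proves convergence.

For (b), let $x$ maximize $\phi$ over $S$. By convexity, $\nabla\phi(x)\cdot(x'-x)\le0$ for all $x'\in S$. Proposition 2 then gives $\nabla\phi(x)\cdot F(x)\le-\rho|\nabla\phi(x)|$, which is (b). In particular $F$ is not certifiable, and the lower bound follows.

Finally, $S$ is $\rho$-outward for $F$. Lemma 4 with zero bias gives (c). □

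### 4.4. A Bound Uniform in the Dimension

The second example is a long cycle in which each position can be held only while the next one is occupied. A cycle rules out a convex function by the same argument as in revealed preference theory [11]. All constants in this subsection are absolute.

**Proof of Theorem 2.** *Step 1: the cycle.* Let $n\ge2$ and $0<d\le1/50$. A maximal $d$-separated subset of the unit sphere of $\mathbb R^n$ has at least $d^{-(n-1)}$ points. Joining points at distance at most $2d$ gives a connected graph with degrees at most $5^n$. Traverse each edge of a spanning tree twice. This gives a closed walk $w_1,\dots,w_M$ with $M\ge d^{-(n-1)}$.

For each $i$, at most $5^n\cdot201^n$ indices $j$ satisfy $|w_i-w_j|\le100d$. Color the indices greedily with $1005^n$ colors so that any two such distinct indices have different colors. By Hoeffding's inequality for random sign vectors, the colors can be represented by unit vectors in $\mathbb R^{C_0n}$ whose pairwise inner products are at most $\frac1{10}$ in absolute value. Let $u_i$ represent the color of $i$, and put
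$$v_i=\frac{(w_i,\,50d\,u_i)}{\sqrt{1+2500d^2}},\qquad s=\frac{2250d^2}{1+2500d^2}\in[d^2,\tfrac12].$$
Before normalization, squared distances are at least $4500d^2$, and consecutive ones are at most $5504d^2$. With indices modulo $M$, these unit vectors therefore satisfy
$$v_i\cdot v_j\le1-s\quad(i\ne j),\qquad v_i\cdot v_{i+1}\ge1-\tfrac32s.\tag{9}$$
We regard them as vectors of $\mathbb R^k$, where $k\ge(C_0+1)n$.

*Step 2: the field.* The balls $V_i=v_i+B_{s/40}$ are disjoint. Let $G(x)=x$ outside them. On $V_i$, let
$$G(x)=(1-\beta_i(x))\,x+\beta_i(x)\,(v_{i+1}-v_i),$$
where $\beta_i$ is a smooth cutoff supported in $V_i$, with values in $[0,1]$, $\beta_i(v_i)=1$ and $|\nabla\beta_i|\le C/s$. Then $sG/C'$ is admissible for a suitable $C'$.

It is not certifiable. Indeed, if $\phi$ is convex and $i$ maximizes $\phi(v_i)$, then
$$\nabla\phi(v_i)\cdot G(v_i)\le\phi(v_{i+1})-\phi(v_i)\le0.$$

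*Step 3: one ball empties.* Consider a noise-free process for $G$ with bias $s/20$ and fewer than $M$ workers. By Lemma 2, the workers eventually lie in $B_{1+s/20}$. By (9), the half-spaces $H_i=\{x:v_i\cdot x>1-s/8\}$ are disjoint within this ball. Choose a time after which, in addition, all steps have length less than $s/4$. At that time some $H_i$ contains no worker.

The slab $1-s/2\le v_i\cdot x\le1-s/8$ meets none of the balls. A step from this slab decreases $v_i\cdot x$, and no step can jump over it. Averaging cannot enter $H_i$ either. Hence $H_i$ stays empty, and so does $V_i\subset H_i$.

*Step 4: all balls empty.* Suppose $V_{i+1}$ is eventually empty, and put $g=2v_i+3v_{i+1}$. By (9),
$$g\cdot v_i\ge5-\tfrac92s,\qquad g\cdot v_j\le5-5s\quad(j\ne i,i+1),\qquad g\cdot(v_{i+1}-v_i)\ge s.$$
The half-space $\{g\cdot x\ge5-\frac{19}4s\}$ contains $V_i$ in its interior and misses every ball other than $V_i$ and $V_{i+1}$. On this half-space, outside $V_{i+1}$, we have $g\cdot G\ge s$. The bias changes this product by at most $s/4$. By Lemma 2, $V_i$ is eventually empty.

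Going around the cycle, all the balls are eventually empty. Lemma 2 then gives $\limsup_t\max_i|Y^i_t|\le s/20$.

*Step 5: the count.* By Lemma 1, the field $sG/C'$ is $(M-1,\rho)$-stable whenever $\rho\le s^2/(40C')$. For small $\rho$ we may take $d=\rho^{1/5}$, which gives $N^*(k,\rho)\ge\rho^{-(n-1)/5}$. For $k\ge2(C_0+1)$, choose $n=\lfloor k/(C_0+1)\rfloor$. The finitely many smaller dimensions follow from Theorem 1, after decreasing $c$ and $\rho_0$. □

### 4.5. Relation with Sunehag's Convergence Theorem

For one worker, the field $F=F_\epsilon$ is covered by the variable metric theorem of [3], stated as Theorem A2 in [1].

To see this, sample a solution of $\dot x=-F(x)$ at the times $s_t$. The result is a noise-free process whose bias tends to $0$. By Proposition 3 and (4), the origin is globally asymptotically stable. Kurzweil's converse theorem [12] provides a smooth, proper, positive definite function $l_1$ with $\nabla l_1\cdot F>0$ away from $0$.

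Take a smooth nondecreasing function $g$ that vanishes near $0$, is constant near infinity, and has positive derivative on $l_1(\{\frac12\le|x|\le2\})$. For small $\beta>0$, the function $l=g(l_1)+\beta|x|^2$ has bounded Hessian and satisfies $\nabla l\cdot F\ge c|x|^2$ for some $c>0$. For $x\ne0$, the symmetric matrices
$$B(x)=I-\frac{\nabla l\,\nabla l^{\mathsf T}}{|\nabla l|^2}+\frac{FF^{\mathsf T}}{F\cdot\nabla l}$$
satisfy $B\nabla l=F$, and their spectra lie in a fixed compact subinterval of $(0,\infty)$. Set $B(0)=I$.

The director $B(Z_t)(\nabla l(Z_t)+\xi_t)$, with independent standard Gaussian $\xi_t$, thus meets the hypotheses of [3]. Its iterates have full support, so property (b) and continuity exclude resemblance to any convex $\phi$ minimized at $0$. Hence Theorem 1 of [1] does not contain the nonconvex case of [3], even among fields that tolerate $c_k\rho^{-(k-1)}$ workers.

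## 5. Conclusions

For admissible fields, the convex hypothesis of [1] becomes necessary once an algorithm must tolerate a small bias $\rho$ and on the order of $\rho^{-(k-1)}$ averaging workers. No smaller order suffices. Below this threshold there are convergent algorithms that no convex function certifies, even after their mean field is changed by $\rho$.

Several questions remain open. Our examples are not constructed as Euclidean gradient fields, and the threshold for gradients may be smaller. It may also be smaller under bounds on higher derivatives of the field. Finally, the lower bounds hold for all row-stochastic weights, but we do not know whether the upper bound survives when only doubly stochastic weights are allowed.

## Appendix A. Proof of Lemma 1

Put $\xi_t^j=X_t^j-\mathbb E_tX_t^j$. For a starting time $t_*$, define
$$e_{t_*}=0,\qquad e_{t+1}^i=\sum_jW_t^{ij}(e_t^j-\gamma_t\xi_t^j),\qquad V=\sigma^2\sum_{t\ge t_*}\gamma_t^2.$$
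We claim that
$$P\Big[\sup_{t,i}|e_t^i|>2N\lambda\Big]\le2N^2V/\lambda^2.\tag{A1}$$
It suffices to treat a finite horizon. We use induction on $N$, allowing substochastic matrices. The case $N=0$ is empty. The weighted quadratic function below is a standard device in consensus theory [13].

Working backward in time, choose deterministic probability vectors $\pi_t$ with $\pi_t\ge\pi_{t+1}W_t$ coordinatewise. By Jensen's inequality, $q_t=\sum_i\pi_t^i|e_t^i|^2$ satisfies
$$\mathbb E_tq_{t+1}\le q_t+\sigma^2\gamma_t^2.$$
The maximal inequality for nonnegative supermartingales gives $P[\sup_tq_t>\lambda^2/N]\le NV/\lambda^2$.

Relabel the workers at each time so that $\pi_t^N\ge1/N$. Chebyshev's inequality and a union bound give $P[\sup_t\gamma_t|\xi_t^N|>\lambda]\le V/\lambda^2$. Thus, outside an event of probability $(N+1)V/\lambda^2$,
$$|e_t^N|\le\lambda\quad\text{and}\quad|e_t^N-\gamma_t\xi_t^N|\le2\lambda\quad\text{for all }t.$$

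Let $\tilde e$ solve the same recursion with the last row and column of each matrix deleted. For $i<N$,
$$(e-\tilde e)^i_{t+1}=\sum_{j<N}W_t^{ij}(e-\tilde e)_t^j+W_t^{iN}(e_t^N-\gamma_t\xi_t^N).$$
Outside the exceptional event, these differences stay bounded by $2\lambda$. Apply the induction hypothesis to $\tilde e$. Since $2(N-1)^2+N+1\le2N^2$, this proves (A1).

As $t_*\to\infty$, we have $V\to0$. So almost surely, for every $\lambda>0$, some starting time gives $\sup_{t,i}|e_t^i|\le\lambda$. For such an outcome, $Y=Z-e$ satisfies (1) with directors $\mathbb E_tX_t^j$, and these lie within $\rho+\lambda$ of $F(Y_t^j)$. □

## Appendix B. Proof of Lemma 3

Let $\mathcal W$ be the set of convex $C^2$ functions $\psi\ge0$ with bounded Hessian such that $\nabla\psi\cdot F>0$ wherever $\psi>0$. Each of them vanishes at $0$, together with its gradient.

Let $\vartheta$ vanish on $(-\infty,0]$ and satisfy $\vartheta''(s)=\min(1,s_+)$. Then $\psi_0=\vartheta(|x|-2)$ belongs to $\mathcal W$. Let $K\subset B_2$ be the intersection of the zero sets of all members of $\mathcal W$. By the Lindelöf property, countably many members suffice. Summing them and $\psi_0$ with small positive weights gives $\psi\in\mathcal W$ with zero set $K$. It satisfies $\nabla\psi\cdot F\ge c|x|^2$ for large $|x|$, with $c>0$.

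We show that $K$ is $0$-outward. Otherwise, by compactness, there are a unit vector $p$ and a number $a<h_K(p)$ such that $p\cdot F>0$ on $K\cap\{p\cdot x\ge a\}$. The set
$$E=\{x:p\cdot x\ge a,\ p\cdot F(x)\le0\}$$
is closed and disjoint from $K$. Hence $\nabla\psi\cdot F\ge c'(1+|x|^2)$ on $E$, for some $c'>0$.

The function $\zeta=\vartheta(p\cdot x-a)$ satisfies $|\nabla\zeta\cdot F|\le C(1+|x|^2)$. Outside $E$, it has $\nabla\zeta\cdot F>0$ wherever $\zeta>0$. Thus $\zeta+M\psi\in\mathcal W$ for large $M$. This function is positive somewhere on $K$, a contradiction.

Suppose finally that $K\subset B_{1/2}$. The compact set $\{\frac12\le|x|\le2:x\cdot F(x)\le0\}$ is then disjoint from $K$. For small $\beta>0$, the function $\phi=\psi+\beta|x|^2$ therefore has $\nabla\phi\cdot F>0$ away from $0$. This product tends to infinity with $|x|$, and $|F|^2\le\phi/\beta$. So $F$ would be certifiable. Hence $K\not\subset B_{1/2}$. □
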